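# How Accurate Can a Gaussian Bandit Simulator Be? Sharp Trade-offs Between Regret and Simulation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-based inference for a bandit algorithm with sub-Gaussian rewards replaces the unknown reward distributions by Gaussians. This creates a bias that no amount of offline data removes. Praharaj, Chang, Khamaru and Zhang (2026) bound it by $2\rho/T$ for an algorithm with worst-case regret $\rho$ over $T$ rounds. We determine how small it can be. For any fixed number of arms and $\sqrt T\lesssim\rho\lesssim T$, the least bias of any algorithm with regret at most $\rho$ is $\exp(-\Theta(\rho^2))$. In particular, one algorithm has $O(\sqrt T)$ worst-case regret, $O(\log T)$ regret on every instance, and bias $e^{-\Omega(T)}$. Reproducing the distribution of the actions is strictly harder. The least total variation error is $\exp(-\Theta(\rho^2/\log^2(T/\rho)))$, and requiring polynomially small error raises the optimal instance-dependent regret to $\Theta(\log^{3/2}T)$.

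## 1 Introduction

Before a bandit algorithm is deployed widely, it is often evaluated in a simulator fitted to logged data. Bandit Simulation for Inference (BSI), due to Praharaj et al. (2026), turns this practice into confidence intervals for the algorithm's average reward. When rewards are only known to be sub-Gaussian, BSI simulates Gaussian ones. A learning algorithm can react to the shape of a reward distribution, so its simulated and real values may differ even if every parameter is known. We ask:

> *How closely can a Gaussian simulator reproduce an algorithm that learns, and what does this accuracy cost in regret?*

### 1.1 Motivating Problem

Let $\mathcal S$ be the set of distributions with mean in $[-1,1]$ and sub-Gaussian variance proxy at most $1$. An environment is $P=(P_1,\dots,P_K)\in\mathcal S^K$, with means $\mu_a$, largest mean $\mu^*$, and gaps $\Delta_a=\mu^*-\mu_a$. The number of arms $K\ge2$ is fixed. Constants $c,C>0$ depend only on $K$ and may change between uses.

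A policy $\pi$ may randomize and knows the horizon $T\ge 2$. It takes actions $A_1,\dots,A_T$ and pulls arm $a$ a total of $N_a$ times. Its value and worst-case regret are
$$\theta_T(P,\pi)=\frac1T\sum_a\mu_a\,\mathbb E_{P,\pi}N_a,\qquad \mathrm{Reg}(\pi)=\sup_{P\in\mathcal S^K}\sum_a\Delta_a\,\mathbb E_{P,\pi}N_a .$$
The simulator $P^G$ has Gaussian arms with the same means and variance proxies as $P$. Its worst-case bias is
$$\mathrm{Bias}(\pi)=\sup_{P\in\mathcal S^K}\big|\theta_T(P,\pi)-\theta_T(P^G,\pi)\big| .$$
Proposition 2 of Praharaj et al. implies $\mathrm{Bias}(\pi)\le 2\,\mathrm{Reg}(\pi)/T$. Their coverage guarantee adds such a regret term to the interval's half-width, while their experiments omit it. In the worst case this term has order at least $T^{-1/2}$, for every policy.

### 1.2 General Objective

The order $\rho/T$ cannot be improved for all policies at once. For $C\sqrt T\le\rho\le T$, consider this policy: pull arm 1, pull it $\lfloor\rho/4\rfloor$ more times if the first reward is an integer, and then run a minimax-optimal algorithm. Its regret is at most $\rho$. If arm 1 is uniform on $\{\pm1\}$ and the others are $\mathcal N(1,1)$, its bias is at least $\rho/(8T)$.

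We therefore study the *best* accuracy available within a regret budget. Besides the bias, we consider
$$\mathrm{Dist}(\pi)=\sup_{P\in\mathcal S^K}\mathrm{TV}\big(\mathrm{Law}_{P,\pi}(A_{1:T}),\ \mathrm{Law}_{P^G,\pi}(A_{1:T})\big).$$
This is the relevant error when rollouts are used to report other quantities, such as the probability that an inferior arm receives most of the traffic.

### 1.3 Contributions

1. **The optimal bias.** The least bias at regret $\rho$ is $\exp(-\Theta(\rho^2))$ (Theorem 1). This is also the smallest correction that makes BSI intervals valid for a policy with that regret (Corollary 1).
2. **The optimal error for the action distribution.** We prove matching upper and lower bounds on the regret needed for $\mathrm{Dist}(\pi)\le e^{-L}$ (Theorem 2 and Corollary 2). Polynomial accuracy costs $\Theta(\log^{3/2}T)$.
3. **A separation between the two.** With $O(\sqrt T)$ worst-case regret and $O(\log T)$ instance-dependent regret, the value can be reproduced to $e^{-\Theta(T)}$. The action distribution can be reproduced only to $\exp(-\Theta(\log^{2/3}T))$.

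## 2 Related Work

**Gaussian approximation of bandits.** The closest result is the bound of Praharaj et al. (2026) above. Diffusion limits (Kuang and Wager, 2024) show that suitable algorithms become insensitive to higher moments when gaps have order $T^{-1/2}$. Those are weak convergence statements, whereas we optimize a uniform finite-horizon error. Chen and Lu (2026) establish a different trade-off, between regret and the variability of $N_a$ within one environment.

**Algorithms that depend only on means.** For bounded rewards, the randomized rounding of Agrawal and Goyal (2012) makes an algorithm's behavior a function of the means alone. Sub-Gaussian rewards must first be clipped, say at $\pm M$. This gives regret $O(M\sqrt T)$ and an error governed by the clipping bias $e^{-\Theta(M^2)}$. The resulting exponent is $\rho^2/T$, and polynomial accuracy comes with regret guarantees $O(\sqrt{T\log T})$ and $O(\log^2T)$. We know of no better earlier trade-off. Theorem 1 improves the exponent by a factor of $T$.

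**Factories and signed kernels.** Jacob and Thiery (2015) show that no nonconstant function of an unrestricted mean has a nonnegative unbiased estimator. Our lower bounds use their idea of inserting a rare large outlier. Sub-Gaussian tails allow only a tiny mean shift of this kind, so we iterate the insertion. Lemma 1 draws on the product estimators reviewed in their paper. It also follows Lou, Bresler and Pananjady (2024), who build signed kernels from differential operators for specified location families.

**Bandit techniques.** Our first policy uses median-of-means indices (Bubeck, Cesa-Bianchi and Lugosi, 2013), a MOSS-type bonus (Audibert and Bubeck, 2009), and running minima of indices (Weber, 1992). Our second follows the pattern of private successive elimination (Sajed and Sheffet, 2019). Its extra regret resembles the $\varepsilon^{-1}\log T$ cost of $\varepsilon$-differential privacy (Shariff and Sheffet, 2018) with $\varepsilon=L^{-1/2}$.

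## 3 Optimal Simulation of the Average Reward

All proofs are in Appendix A.

### 3.1 The Trade-off Between Regret and Bias

**Theorem 1 (Optimal Bias).** *There are $c,C>0$ such that the following hold whenever $C\sqrt T\le\rho\le T/C$.*

*(a) Every policy with $\mathrm{Reg}(\pi)\le\rho$ has $\mathrm{Bias}(\pi)\ge e^{-C\rho^2}$.*

*(b) Some policy has $\mathrm{Reg}(\pi)\le\rho$ and $\mathrm{Bias}(\pi)\le e^{-c\rho^2}$. In every environment it also satisfies*
$$\Delta_a\,\mathbb EN_a\le C\,\frac{\rho^2}{T}\,\frac{\log T}{\Delta_a}\qquad\text{for each suboptimal arm }a .$$

Praharaj et al. also simulate with an upper bound on the variance proxy, or with the reward variance. Both parts of Theorem 1 remain true if $P^G$ uses variance $1$ or the true variances. Indeed, the proof of (b) compares any two environments with equal means, and the proof of (a) uses only pairs with equal means and variances.

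### 3.2 Consequence for Confidence Intervals

**Corollary 1 (Smallest Valid Correction).** *Fix $T$ and $\pi$. Suppose that, for every $P\in\mathcal S^K$, as the offline sample grows, $\hat\theta\to\theta_T(P^G,\pi)$ and $\nu\to0$ in probability, and $[\hat\theta\pm\nu]$ covers $\theta_T(P^G,\pi)$ with asymptotic probability at least $1-\alpha$. Consider $[\hat\theta\pm(\nu+\kappa)]$ as an interval for $\theta_T(P,\pi)$.*

*If $\kappa\ge\mathrm{Bias}(\pi)$, its asymptotic coverage is at least $1-\alpha$ for every $P$. If $\kappa<\mathrm{Bias}(\pi)$, its coverage tends to zero for some $P$.*

Thus no policy covered by Theorem 1(a) allows the correction to be dropped. At the minimax regret rate, however, it can be reduced from order $T^{-1/2}$ to $e^{-\Theta(T)}$.

### 3.3 Noise That Hides the Shape of a Distribution

Both of our policies add noise to sums of rewards. Adjusting the noise density by a bounded, data-dependent factor removes almost all dependence on anything but the mean.

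**Lemma 1 (Mean-Only Noise).** *Let $k$ be a probability density with Lipschitz logarithm. There is $\epsilon=\epsilon(k)>0$ with the following property. For all $n\ge1$ and $h\ge\sqrt n/\epsilon$, there are probability densities $r_x$, $x\in\mathbb R^n$, invariant under permutations of $x$, such that:*

*(i) $k/2\le r_x\le 3k/2$ for every $x$.*

*(ii) Let $X_1,\dots,X_n$ be i.i.d. from $Q\in\mathcal S$ and let $Z\mid X\sim r_X$. The law of $\sum_jX_j+hZ$ changes by at most $e^{-\epsilon h^2}$ in total variation if $Q$ is replaced by another member of $\mathcal S$ with the same mean.*

To obtain Theorem 1(b) we take $h\asymp\rho$ and $n\asymp T$. The difficulty is that a low-regret policy usually abandons a bad arm long before observing $n$ rewards. Our policy occasionally freezes an arm's index, which keeps the arm in play. If it then sees all $n$ rewards, it computes how it would have behaved under every reordering of them. It chooses its remaining indices to cancel the average dependence on shape. These rare runs correct the expected pull counts at a constant-factor cost in regret.

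## 4 Optimal Simulation of the Action Distribution

Rare runs can correct an expectation, but they cannot substantially change a distribution. This is the source of an additional regret term. Define
$$\Gamma(L)=\sqrt L\,\min\big\{L,\ \log(e+T/\sqrt L)\big\}.$$

**Theorem 2 (Regret Cost of Distributional Accuracy).**

*(a) Suppose $\mathrm{Reg}(\pi)\le\rho$ and $\mathrm{Dist}(\pi)\le e^{-L}$ with $L\ge16$. For every $P\in\mathcal S^K$ and every arm with $0<\Delta_a\le1-\mu^*$,*
$$\Delta_a\,\mathbb E_{P,\pi}N_a\ \ge\ \frac{\sqrt L}{16}\,\log\frac1{8\rho/(T\Delta_a)+6e^{-L/2}} .$$

*(b) For each $L\ge1$ there is a policy with $\mathrm{Dist}(\pi)\le e^{-L}$ such that, for every $P\in\mathcal S^K$ and every suboptimal arm,*
$$\Delta_a\,\mathbb E_{P,\pi}N_a\ \le\ C\min\Big\{\sqrt T,\ \frac{\log T}{\Delta_a}\Big\}+C\,\Gamma(L).$$

**Corollary 2 (Sharp Rates).**

*(a) For $C\sqrt T\le\rho\le T/C$,*
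$$\inf_{\pi:\ \mathrm{Reg}(\pi)\le\rho}\mathrm{Dist}(\pi)=\exp\Big(-\Theta\Big(\frac{\rho^2}{\log^2(T/\rho)}\Big)\Big).$$

*Next fix an environment $P$ whose means lie in $[-1/3,1/3]$ and are not all equal. Fix $\beta\in[1/2,1)$, and consider sequences of policies with worst-case regret $O(T^\beta)$.*

*(b) For any fixed $d>0$, the least regret at $P$ compatible with $\mathrm{Dist}\le T^{-d}$ is $\Theta(\log^{3/2}T)$.*

*(c) Regret $O(\log T)$ at $P$ is compatible with $\mathrm{Dist}\le e^{-L_T}$, where $L_T\ge1$, if and only if $L_T=O(\log^{2/3}T)$.*

The environment in (b) and (c) may itself be Gaussian. The extra regret is paid even when the simulator happens to be correctly specified.

## 5 Discussion

Regret bounds the simulator bias of an arbitrary policy by a polynomial quantity, but it forces only an exponentially small bias. The average reward can be made almost exactly simulable without changing the usual regret rates. The action distribution cannot.

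Our upper bounds concern policies designed for this purpose and say nothing about unmodified Thompson sampling. We make no claim that the policy of Theorem 1(b) is computationally efficient. We have not determined the constants in the exponents or their dependence on $K$. Finally, Theorem 2(a) does not cover simulators that match the true variances, and the optimal rate for those remains open.

## References

- Agrawal, S. and Goyal, N. (2012). Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59.
- Chen, Y. and Lu, J. (2026). Bandit allocational instability. arXiv:2602.07472.
- Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* 43.
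- Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.
- Kuang, X. and Wager, S. (2024). Weak signal asymptotics for sequentially randomized experiments. *Management Science* 70.
- Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
- Praharaj, S., Chang, C.-Y., Khamaru, K. and Zhang, K. W. (2026). Bandit simulation for average reward inference. arXiv:2606.00913.
- Sajed, T. and Sheffet, O. (2019). An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. *ICML*.
- Shariff, R. and Sheffet, O. (2018). Differentially private contextual linear bandits. *NeurIPS*.
- Weber, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* 2.

## A Theory Results

Each arm has a pre-drawn i.i.d. sequence of rewards, and its $t$-th pull reveals the $t$-th entry.

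### A.1 Preliminaries

A variable $X$ with law in $\mathcal S$ and mean $\mu$ satisfies $\mathbb EX^2\le2$ and $\mathbb Ee^{X^2/8}\le e^{1/4}\,\mathbb Ee^{(X-\mu)^2/4}\le e^{1/4}\sqrt2<e$. For a vector of $n$ independent copies, Markov's inequality gives
$$\mathbb P(\|X\|_2^2>v)\le e^{-v/16}\qquad\text{for }v\ge16n.\tag{1}$$

For a centered variable $Z$ we also use the implication
$$\mathbb Ee^{Z^2}\le e^{1/4}\ \Longrightarrow\ Z\text{ has variance proxy at most }1.\tag{2}$$
For $|t|\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give $\mathbb Ee^{tZ}\le e^{t^2/4}$. For $|t|\ge1$, use $tZ\le t^2/4+Z^2$.

**Lemma 2 (Equal Means).** *If $P,Q\in\mathcal S^K$ have equal means, their values under $\pi$ differ by at most $2\,\mathrm{Bias}(\pi)$. Their action laws differ by at most $2\,\mathrm{Dist}(\pi)$ in total variation.*

*Proof.* If all proxies equal $1$, then $P^G=Q^G$ and the triangle inequality applies. At fixed $T$ and fixed means, values and action laws are continuous in the arm distributions under total variation. It therefore suffices to approximate any $F\in\mathcal S$ with mean $\mu$ and proxy $\sigma^2<1$ by laws with mean $\mu$ and proxy exactly $1$.

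For $x>1$, let $F_w=(1-w)F+w\,\mathrm{Unif}\{\mu\pm x\}$, with centered moment generating function $M_w$. Its proxy is $\sigma^2(w)=\sup_t2t^{-2}\log M_w(t)$. The expression under the supremum extends continuously to all $(w,t)\in[0,1]\times\mathbb R$ and is at most $\max\{\sigma^2,2x/|t|\}$. Hence $\max\{\sigma^2(w),(1+\sigma^2)/2\}$ is continuous in $w$.

Since $\sigma^2(0)<1<x^2=\sigma^2(1)$, some $w$ has $\sigma^2(w)=1$. The sub-Gaussian tail bound then gives $w\le2e^{-x^2/2}$. Let $x\to\infty$. ∎

### A.2 Proof of Lemma 1: Mean-Only Noise

Let $\log k$ be $\ell$-Lipschitz. Let $\phi_s$ be the $\mathcal N(0,s^2)$ density, and put $\psi(v)=(\sqrt\pi s)^{-1}e^{-v^2/(3s^2)}$, so that $\int\psi=\sqrt3$. Fix $s>0$ small enough that $\int(e^{\ell|v|}-1)\psi(v)\,dv\le1/2$. Define
$$q_x=\prod_{j=1}^n\Big(1-\frac{x_j}h\frac d{dy}\Big)\phi_s,\qquad S_x=\frac1h\sum_jx_j .$$
The function $q_x$ may be negative, but $\int q_x=1$. For any real $\eta$, with $z=\eta+i\omega$, Gaussian Fourier inversion gives
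$$q_x(y)=\frac1{2\pi}\int_{\mathbb R}e^{s^2z^2/2-zy}\prod_j(1+zx_j/h)\,d\omega .\tag{3}$$

**Part (i).** Call $x$ *regular* if $\|x\|_2^2\le s^2h^2/2$. For complex $w$,
$$|(1+w)e^{-w}|^2=(1+2\,\mathrm{Re}\,w+|w|^2)\,e^{-2\,\mathrm{Re}\,w}\le e^{|w|^2}.$$
So for regular $x$ we have $|e^{-zS_x}\prod_j(1+zx_j/h)|\le e^{s^2|z|^2/4}$. Taking $\eta=2v/(3s^2)$ in (3) yields
$$|q_x(S_x+v)|\le\frac1{2\pi}\int e^{3s^2\eta^2/4-\eta v-s^2\omega^2/4}\,d\omega=\psi(v).\tag{4}$$
For regular $x$, set $r_x(u)=\int k(u-v)\,q_x(S_x+v)\,dv$. Otherwise set $r_x=k$. Then $\int r_x=1$. By (4) and the choice of $s$, we have $|r_x/k-1|\le1/2$.

**Part (ii).** Take $\epsilon$ small enough that $s^2h^2\ge32n$, and let $\mu$ be the mean of $Q$. By independence,
$$\mathbb Eq_X=\Big(1-\frac\mu h\frac d{dy}\Big)^n\phi_s,$$
which depends only on $\mu$. Also,
$$\mathbb E\big|(1+zX_1/h)e^{-z\mu/h}\big|^2\le\big(1+2\eta\mu/h+2|z|^2/h^2\big)e^{-2\eta\mu/h}\le e^{2|z|^2/h^2}.$$
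Thus $e^{-zn\mu/h}\prod_j(1+zX_j/h)$ has $L^2(\mathbb P)$ norm at most $e^{s^2|z|^2/4}$. Minkowski's inequality and the calculation in (4) bound the $L^2(\mathbb P)$ norm of $q_X(n\mu/h+v)$ by $\psi(v)$. A second use of Minkowski's inequality gives $\mathbb E(\int|q_X|)^2\le3$.

Given a regular $X$, the variable $S_X+Z$ has density $k*q_X$. Its unconditional density is therefore within $L^1$ distance
$$\mathbb E\Big[\Big(1+\int|q_X|\Big)\mathbf 1\{X\text{ not regular}\}\Big]\le3e^{-s^2h^2/64}$$
of $k*\mathbb Eq_X$, by Cauchy–Schwarz and (1). Two input laws with the same mean thus give output laws within $3e^{-s^2h^2/64}$ in total variation. Since $h\ge1/\epsilon$, this is at most $e^{-\epsilon h^2}$ for small enough $\epsilon$. ∎

### A.3 Proof of Theorem 1(a): Lower Bound on the Bias

Take $C\ge64$. Set $r=4\rho/T\le1/16$, $B=16\rho$ and $w=e^{-2B^2}$. Let $J$ be the least odd integer that is at least $r/(wB)$, so that $J\le1/w$. Put $v=2r/J\le2wB$ and $u_j=-r+jv$ for $0\le j\le J$. Since $J$ is odd, $|u_j|\ge v/2$.

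Let $F_{u,y}$ put mass $\frac12-w\pm2u$ at $\pm\frac14$ and mass $w\pm y/(2B)$ at $\pm B$. Its mean is $u+y$, and its second moment does not depend on $(u,y)$. We use the laws $F_{u_j,0}$ for $j\le J$ and $F_{u_j,v}$ for $j<J$. Their means lie in $[-r,r]$. They belong to $\mathcal S$ by (2), because $e^{(5/16)^2}+2we^{(B+1)^2}\le e^{1/4}$.

Give arm 1 the law $F_{u,y}$ and all other arms the law $\mathcal N(0,1)$. Write $p(u,y)=\mathbb EN_1/T$, so that the value is $(u+y)\,p(u,y)$. The regret bound forces
$$p(-r,0)\le\tfrac14,\qquad p(r,0)\ge\tfrac34 .$$

We move from $-r$ to $r$ by alternating two steps. First, $\mathrm{TV}(F_{u_j,0},F_{u_j,v})=v/(2B)$, so coupling $T$ rewards gives
$$|p(u_j,v)-p(u_j,0)|\le Tv/(2B).$$
Second, $F_{u_j,v}$ and $F_{u_{j+1},0}$ have the same mean $u_{j+1}$ and the same variance. Lemma 2 gives
$$|p(u_{j+1},0)-p(u_j,v)|\le\frac{2\,\mathrm{Bias}(\pi)}{|u_{j+1}|}\le\frac{4\,\mathrm{Bias}(\pi)}v .$$
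Summing over $j$,
$$\frac12\le\frac{Tr}B+\frac{2J^2}r\,\mathrm{Bias}(\pi)=\frac14+\frac{2J^2}r\,\mathrm{Bias}(\pi).$$
Hence $\mathrm{Bias}(\pi)\ge rw^2/8=\frac\rho{2T}e^{-1024\rho^2}$. This is at least $e^{-C\rho^2}$ because $\rho\ge\sqrt T$. ∎

### A.4 Proof of Theorem 1(b): A Policy with Optimal Bias

Define
$$g(u)=\frac{\log(e+|u|)}{(1+|u|)^3},\qquad G(u)=\int_u^\infty g\ \asymp\ \frac{\log(e+u)}{(1+u)^2}\quad(u\ge0).$$
Let $\mathcal C(A)$ be the set of probability densities $p$ such that $p\le Ag$ and $\int_u^\infty p\ge G(u)/A$ for all $u\ge0$.

**Lemma 3 (Room to Lower an Index).** *For each $A>0$ there is a probability density $k$, with $\log k$ Lipschitz and $k/g$ bounded above and below by positive constants, with the following property. Every probability density $p'$ with $k/4\le p'\le4k$ is stochastically smaller than every $p\in\mathcal C(A)$. All such $p'$ lie in a common class $\mathcal C(A')$.*

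*Proof.* Choose $b\ge1$ with $G(b)\le1/(8A)$. Let $f=1$ on $(-\infty,-b]$ and $f=\varepsilon$ on $[1-b,\infty)$, with $\log f$ linear in between. Put $k=fg/D$, where $D=\int fg$. As $\varepsilon\to0$, we have $\int_{-b}^\infty fg\to0$ and $D\to G(b)$. Fix $\varepsilon$ so small that
$$D\le\frac1{4A},\qquad4\int_{-b}^\infty k\le\frac{G(0)}A,\qquad\frac{4\varepsilon}D\le\frac1A .$$
We check that $\int_u^\infty p'\le\int_u^\infty p$ for every $u$. For $u\le-b$, this holds because $p'\ge Ag\ge p$ on $(-\infty,-b]$. For $-b\le u\le0$, the left side is at most $G(0)/A\le\int_0^\infty p$. For $u\ge0$, it is at most $G(u)/A$. The last claim follows from the bounds on $k/g$. ∎

**A preliminary index.** Consider one arm, with first $n$ rewards $x$ and their average $\bar x$. Fix $h>0$ and set
$$\gamma=h/n,\qquad b_j=\sqrt{(j+1)2^j},\qquad \ell_j=\lfloor n/(8b_j^2)\rfloor\qquad(j\ge0).$$
If $\ell_j\ge1$, let $\hat\mu_j$ be the median of the averages of the first $8(j+1)$ consecutive blocks of length $\ell_j$. Otherwise let $\hat\mu_j=0$. Independently draw $\xi\sim\mathrm{Unif}[1,2]$ and an integer $\zeta\ge0$ with $\mathbb P(\zeta\ge j)=2^{-j}$. Define
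$$V_j=\min_{i\ge j}\,(\hat\mu_i+\xi\gamma b_i),\qquad Z_j=(V_j-\bar x)/\gamma .$$
The sequence $V_j$ is nondecreasing, and $V_j$ uses at most the first $n2^{-j}$ rewards.

**Lemma 4 (The Index Under Random Ordering).** *There is an absolute constant $A$ with the following property. Suppose $x$ is a uniformly random permutation of a fixed vector with $\|x\|_2\le h/32$. If $\upsilon\ge0$ is a random integer independent of $(x,\xi)$ with $\mathbb P(\upsilon\ge j)\le3\cdot2^{-j}$ for all $j$, then $Z_\upsilon$ has density at most $Ag$. The density of $Z_\zeta$ lies in $\mathcal C(A)$.*

*Proof.* Let $W_j=(\hat\mu_j-\bar x)/\gamma$. We first show that
$$\mathbb P(|W_j|\ge v)\le2^{-14-j}v^{-8}\qquad\text{for }v\ge b_j/2.\tag{5}$$
If $\ell_j=0$, then $|W_j|\le\sqrt n/32<b_j/2$, and there is nothing to prove. Otherwise $\ell_j\ge n/(16b_j^2)$, so each block average has variance at most $\|x\|_2^2/(n\ell_j)\le b_j^2\gamma^2/64$.

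Random permutations are negatively associated (Joag-Dev and Proschan, 1983). In particular, for increasing events depending on disjoint sets of coordinates, the probability of the intersection is at most the product of the probabilities. If $W_j\ge v$, at least half of the block averages are at least $\bar x+v\gamma$. The case $W_j\le-v$ follows by considering $-x$. Chebyshev's inequality and a union bound over sets of blocks give
$$\mathbb P(|W_j|\ge v)\le2\Big(\frac{b_j}{4v}\Big)^{8(j+1)}\le2^{-15}(j+1)^42^{-4j}v^{-8}.$$
This proves (5), since $(j+1)^4\le2\cdot8^j$.

Next, $b_0=1$ and $\sqrt2\le b_{j+1}/b_j\le2$. So the least $j$ with $b_j\ge v$ satisfies
$$2^{-j}=(j+1)/b_j^2\asymp G(v)\qquad(v\ge0).\tag{6}$$

Given $(x,\upsilon)$, the variable $Z_\upsilon=\min_{i\ge\upsilon}(W_i+\xi b_i)$ is piecewise linear in $\xi$, with slope at least $b_\upsilon$. Its conditional density is thus at most $1/b_\upsilon\le1$ and vanishes outside $[\min_i(W_i+b_i),\,W_\upsilon+2b_\upsilon]$. By (5) and (6), for $u\ge1$ its unconditional density $p$ satisfies
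$$p(-u)\le\sum_i\mathbb P(W_i\le-u-b_i)\le u^{-8},$$
$$p(u)\le\frac4u\,\mathbb P(b_\upsilon\ge u/4)+\mathbb P(b_\upsilon<u/4,\ W_\upsilon\ge u/2)\lesssim\frac{G(u/4)}u+u^{-8}.$$
Hence $p\le Ag$ for an absolute constant $A$.

Finally, (5) shows that with probability at least $1/2$ we have $|W_i|\le b_i/2$ for all $i$. On that event $Z_\zeta\ge b_\zeta/2$. By (6), $\mathbb P(Z_\zeta>u)\ge\frac12\mathbb P(b_\zeta\ge2u+1)\gtrsim G(u)$ for $u\ge0$. ∎

**Constants.** Apply Lemma 3 to the constant $A$ of Lemma 4, obtaining $k_1$ and $A'$. Apply it again to $A'$, obtaining $k_2$. Fix an integer $M\ge1$ with $Ag\le Mk_1/4$. Set
$$n=\Big\lfloor\frac{T/K-1}{M+1}\Big\rfloor,\qquad H=(M+1)n .$$
Then $K(H+1)\le T$. The range of $\rho$ forces $T$ to be large, so $n\asymp T$. Let $h\ge C\sqrt T$, and let $r^{(1)}_x,r^{(2)}_x$ be the densities from Lemma 1 for $k_1,k_2$.

**The full index.** We define the arm's index $I(t)$ after $t$ pulls. For $1\le t\le n$, let $j(t)=\min\{j\ge0:n2^{-j}\le t\}$ and
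$$I(t)=V_{\max\{j(t),\zeta\}} .$$
This is nonincreasing in $t$, uses only observed rewards, and freezes at $V_\zeta$. If $\|x\|_2>h/32$, keep $I(t)=V_\zeta$ for all $t>n$.

Suppose instead that $\|x\|_2\le h/32$. Given the multiset of the first $n$ rewards, their order is uniformly random. Let $p_0$ be the conditional density of $Z_\zeta$. Let $p_1$ be the conditional density of $(I(\tau)-\bar x)/\gamma$, where $\tau$ is independent and uniform on $\{1,\dots,n\}$. Both are known to the policy after $n$ pulls. Since $\mathbb P(j(\tau)\ge j)\le2^{1-j}$, Lemma 4 gives $p_0\in\mathcal C(A)$ and $p_1\le Ag$. Define
$$p'=\frac{(M+1)\,r^{(1)}_x-p_1}M .\tag{7}$$
This integrates to one and satisfies $k_1/4\le p'\le3k_1$. By Lemma 3, $p'$ is stochastically smaller than $p_0$, and $r^{(2)}_x$ is stochastically smaller than $p'$.

Evaluate the distribution function of $p_0$ at $Z_\zeta$, and apply the quantile functions of $p'$ and $r_x^{(2)}$ to the result. This gives $Z'$ and $Z''$ with those respective conditional densities and with $Z''\le Z'\le Z_\zeta$. Set
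$$I(t)=\bar x+\gamma Z'\quad(n<t\le H),\qquad I(t)=\bar x+\gamma Z''\quad(t>H).$$

**The policy.** Construct $I_a$ independently for each arm. Pull every arm once, and thereafter pull the arm with the largest current index. All index values have atomless laws, so ties between arms have probability zero.

**Two marginals that nearly depend only on the mean.** Let $Y_a=I_a(H+1)$ and $U_a=I_a(\tau_a)$, where $\tau_a$ is independent and uniform on $\{1,\dots,H\}$. Then $U_a\ge Y_a$. Given a multiset with $\|x\|_2\le h/32$, equation (7) shows that $(U_a-\bar x)/\gamma$ has density $r_x^{(1)}$. By construction, $(Y_a-\bar x)/\gamma$ has density $r_x^{(2)}$.

Lemma 1 and (1) now show that, between any two environments with equal means, the marginal laws of $U_a$ and of $Y_a$ each change by at most $3e^{-ch^2}$ in total variation.

**These marginals determine the value.** Let $a^\circ=\arg\max_aY_a$. The index of $a^\circ$ never falls below $Y_{a^\circ}$, so no arm is pulled at a lower index. After initialization, pulls at indices above $Y_{a^\circ}$ precede all others. There are at most $KH$ of them, so they all occur within the horizon. For $b\ne a^\circ$, therefore,
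$$N_b=1+\#\{1\le t\le H:I_b(t)>Y_{a^\circ}\}.\tag{8}$$
For $a\ne b$, let $Y_{-ab}$ be the largest final index among the other arms, or $-\infty$ if $K=2$. From (8) and $U_b\ge Y_b$,
$$\mathbb E[N_b\mathbf 1\{a^\circ=a\}]=\mathbb P(a^\circ=a)+H\big[\mathbb P(U_b>Y_a>Y_{-ab})-\mathbb P(Y_b>Y_a>Y_{-ab})\big].$$
Each probability on the right involves only one variable per arm, and the arms are independent. Each therefore changes by at most $3Ke^{-ch^2}$ between environments with equal means. Since
$$\theta_T=\sum_a\mu_a\,\mathbb P(a^\circ=a)+\frac1T\sum_a\sum_{b\ne a}(\mu_b-\mu_a)\,\mathbb E[N_b\mathbf 1\{a^\circ=a\}],$$
we obtain $\mathrm{Bias}(\pi)\le Ce^{-ch^2}$.

**Regret.** Let $*$ denote an optimal arm and let $\Delta_a>0$. By (8),
$$\mathbb EN_a\le1+H\,\mathbb P(U_a>Y_*)+T\,\mathbb P(Y_a>Y_*)\le1+2T\,\mathbb P(U_a>Y_*).$$
If $U_a>Y_*$, then one of $U_a-\bar x_a$, $\bar x_a-\mu_a$, $\mu^*-\bar x_*$ and $\bar x_*-Y_*$ is at least $\Delta_a/4$. Using $r_x^{(i)}\le Cg$, the bound (1), and $\gamma\ge n^{-1/2}$,
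$$\mathbb P(U_a>Y_*)\le C\,G\Big(\frac{\Delta_a}{4\gamma}\Big)+2e^{-n\Delta_a^2/32}+2e^{-ch^2}\le C\,G(\Delta_a/\gamma)+2e^{-cT}.$$
The function $uG(u)$ is bounded, $G(u)\le Cu^{-2}\log(e+u)$, and $\gamma\asymp h/T$. Hence
$$\Delta_a\,\mathbb EN_a\le C\min\Big\{h,\ \frac{h^2}T\,\frac{\log T}{\Delta_a}\Big\}.$$
Taking $h$ to be a sufficiently small constant multiple of $\rho$ completes the proof. ∎

### A.5 Proof of Theorem 2(a): Lower Bound for the Action Distribution

Write $\Delta=\Delta_a$ and $\delta=e^{-L}$. The assumption gives $\mu_a+2\Delta\le1$, so $\Delta\le1$. Set
$$B=\frac{\sqrt L}2\ge2,\qquad J=\Big\lceil\frac{2\Delta}{B\sqrt\delta}\Big\rceil\le\delta^{-1/2}+1,\qquad w=\frac{2\Delta}{JB}\le\sqrt\delta=e^{-2B^2}.$$
Let $m=2\,\mathbb E_PN_a$ and $E=\{N_a\le m\}$, so that $\mathbb P_P(E)\ge1/2$.

We change only arm $a$. For $0\le j\le J$, let $p_j$ be the probability of $E$ when that arm always pays $u_j=\mu_a+jwB$. Lemma 2 gives $p_0\ge1/2-2\delta$.

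For $j<J$, suppose instead that each reward is $u_j+B$ with probability $w$ and $u_j$ otherwise. This law has mean $u_{j+1}$. It lies in $\mathcal S$ by (2), since $e^{w^2B^2}+we^{B^2}\le e^{1/4}$. If the first $\lfloor m\rfloor$ rewards all equal $u_j$, any run with $N_a\le m$ is unaffected by the change. Thus $E$ now has probability at least $(1-w)^mp_j$. Replacing this law by a point mass at its mean and applying Lemma 2 gives
$$p_{j+1}\ge(1-w)^mp_j-2\delta .$$
Iterating, and using $1-w\ge e^{-2w}$,
$$p_J\ge\tfrac12e^{-2wmJ}-2(J+1)\delta\ge\tfrac12\exp\Big(-\frac{16\Delta\,\mathbb E_PN_a}{\sqrt L}\Big)-3\sqrt\delta .\tag{9}$$

In the last environment, arm $a$ is optimal by a margin of $\Delta$. If $m\le T/2$, the regret bound there gives $p_J\le2\rho/(T\Delta)$. If $m>T/2$, the regret bound at $P$ gives $4\rho/(T\Delta)\ge1$. In both cases $p_J\le4\rho/(T\Delta)$. Substituting into (9) proves the claim. ∎

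### A.6 Proof of Theorem 2(b): A Policy with Optimal Distributional Accuracy

**Lemma 5 (Mean-Only Estimation).** *For $n\ge1$ and $u,L\ge1$, there is a randomized estimator $\tilde\mu$ based on $n$ samples with the following two properties. Its law changes by at most $3e^{-L}$ in total variation between members of $\mathcal S$ with equal means. For every member of $\mathcal S$, with probability at least $1-3e^{-u}$,*
$$|\tilde\mu-\mu|\le\mathrm{rad}(n,u,L):=C_0\Big(\sqrt{\frac un}+\frac{\sqrt L\,\min\{u,L\}}n\Big),$$
*where $C_0\ge1$ is an absolute constant.*

*Proof.* Let $m=\lceil\min\{u,L\}\rceil$. Split the sample into at most $m$ nonempty blocks of size at most $\lceil n/m\rceil$. Apply Lemma 1 independently to each block, with $k(z)=e^{-|z|}/2$ and $h=C(\sqrt{n/m}+\sqrt L)$, obtaining noises $Z_i$. For large $C$, the lemma applies and $me^{-\epsilon h^2}\le e^{-L}$.

Set $\tilde\mu=\bar X+(h/n)\sum_iZ_i$. This is a function of the noisy block sums, so its law changes by at most $e^{-L}$.

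Given the data, the $Z_i$ are independent and $\mathbb Ee^{|Z_i|/2}\le3$. Hence $\sum_i|Z_i|>6m$ has probability at most $3^me^{-3m}\le e^{-m}$. If $u\le L$, this is at most $e^{-u}$. If $u>L$, we output $\bar X$ on that event instead, which adds at most $2e^{-L}$ to the total variation bound.

In either case $|\tilde\mu-\bar X|\le6mh/n$ with probability at least $1-e^{-u}$. Also $|\bar X-\mu|\le\sqrt{2u/n}$ with probability at least $1-2e^{-u}$. Adding the two bounds gives the result. ∎

**The policy.** Let $R=\lfloor\log_2T\rfloor$ and $L'=L+\log(3K(R+1))$. For $0\le r\le R$, put $u_r=\log(eT/2^r)$ and $e_r=\mathrm{rad}(2^r,u_r,L')$.

Initially all arms are active. In stage $r$, pull each active arm $2^r$ times and apply Lemma 5 to these new rewards. Remove each arm whose estimate is more than $2e_r$ below the largest active estimate. Stop after $T$ pulls, which happens by stage $R$.

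The actions are a function of $K(R+1)$ independent estimates, defined in advance from the reward sequences. Thus $\mathrm{Dist}(\pi)\le3K(R+1)e^{-L'}=e^{-L}$.

**Regret.** For a suboptimal arm $a$, let $r_a$ be the first $r\le R$ with $4e_r<\Delta_a$, or $R+1$ if there is none. Since $e_0\ge1$, we have $r_a\ge1$.

Some estimate of stage $r$ errs by more than $e_r$ with probability at most $3K2^r/T$. If $r_a\le R$ and no such error occurs through stage $r_a$, an optimal arm survives and arm $a$ is removed by then. Therefore
$$\mathbb EN_a\le(1+3K)\,2^{r_a+1}.$$
This also holds trivially if $r_a=R+1$.

Put $n=2^{r_a-1}$ and $u=\log(eT/n)$, so that $nu\le T$. It remains to bound $n\Delta_a$. Since $\Delta_a\le4e_{r_a-1}$, one of two cases holds.

- If $n\Delta_a\le8C_0\sqrt{nu}$, then $n\Delta_a\le C\min\{\sqrt T,\ (\log T)/\Delta_a\}$.
- Otherwise $n\Delta_a\le8C_0\sqrt{L'}\min\{u,L'\}$. When $n>\sqrt{L'}$, we have $u\le2\log(e+T/\sqrt{L'})$. When $n\le\sqrt{L'}$, we have $n\Delta_a\le2\sqrt{L'}$. Either way $n\Delta_a\le C\,\Gamma(L')$.

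If $L'\le2L$, then $\Gamma(L')\le3\Gamma(L)$. If not, $L'\le2\log(3K(R+1))$ and $\Gamma(L')\le (L')^{3/2}\le C\log T$. This is absorbed by the first term of the claimed bound. ∎

### A.7 Proofs of the Corollaries

**Corollary 1.** The first statement is the triangle inequality. For the second, choose $P$ with $|\theta_T(P,\pi)-\theta_T(P^G,\pi)|>\kappa$. The interval's endpoints converge in probability to $\theta_T(P^G,\pi)\pm\kappa$, so its coverage tends to zero. ∎

**Corollary 2.** For (a), suppose $\mathrm{Reg}(\pi)\le\rho$ and $\mathrm{Dist}(\pi)\le e^{-L}$ with $L\ge16$. Theorem 2(a), applied with $\mu^*=0$ and $\Delta_a=1$, gives $\rho\ge c\sqrt L\min\{L,\log(T/\rho)\}$. Hence
$$L\le C\max\big\{\rho^{2/3},\ \rho^2/\log^2(T/\rho)\big\},$$
and the second term dominates since $\rho\ge\sqrt T$.

Conversely, take $\sqrt L=\varepsilon\rho/\log(T/\rho)$ in Theorem 2(b). Then $\Gamma(L)\le C\varepsilon\log(e/\varepsilon)\rho$. For a small constant $\varepsilon$ and $\rho\ge C\sqrt T$, the total regret is at most $\rho$.

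For (b) and (c), every suboptimal arm of $P$ has $\Delta_a\le1-\mu^*$. For $L\ge16$ and large $T$, Theorem 2(a) shows that the regret at $P$ is $\Omega(\sqrt L\min\{L,\log T\})$. For $1\le L=O(\log T)$, Theorem 2(b) gives regret $O(\log T+L^{3/2})$ at $P$ and worst-case regret $O(\sqrt T)$. Taking $L=d\log T$ proves (b). Comparing both bounds with $\log T$ proves (c). ∎
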